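# What Does the Improved Precision and Recall Curve Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improved Precision and Recall (iPR) is a standard pair of metrics for generative models. Sykes, Simon, Rabin and Fadili recently extended it to an entire Precision and Recall (PR) curve, by comparing how many real and how many generated $k$-nearest-neighbor balls cover a point. We determine the limit of this curve for smooth densities in any fixed dimension $d$, as the sample size $N$ grows with $k=o(N)$. There is a transition at $k\asymp N^{4/(d+4)}$. Below it, the limit depends on the two distributions only through their extreme Precision and Recall. Above it, the limit is the curve of a classifier that compares curvatures of the densities instead of their values. Consequently, in every dimension, there are almost mutually singular distributions that receive the perfect curve for every choice of $k=o(N)$. Above the transition, an arbitrarily small change of the model can produce approximately any PR curve lying above the true one. We then reweight the same balls to obtain an extension of iPR that is consistent for all pairs of densities.

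## 1 Introduction

### 1.1 Problem Statement

A PR curve compares a target distribution $P$ with a generated distribution $Q$. Its endpoints measure the mass that the model drops or invents. Its interior describes how the remaining mass is re-weighted, which is the reason to prefer a curve to two numbers.

Sykes et al. (2025) turn several scalar metrics into curves by attaching a family of classifiers to each. For iPR, a point is assigned to $P$ or $Q$ according to the ratio of the numbers of real and generated nearest-neighbor balls that contain it. They interpret this rule as a kernel density classifier with adaptive bandwidth. Their theoretical guarantees concern other families, and their experiments with this one are mixed: it misses the re-weighting of mixture components, yet does well in some high-dimensional settings.

We ask what the iPR curve converges to. Where the density doubles, the balls are twice as numerous and have half the volume. Both counts are therefore close to $k$, and the density ratio cancels. The curve optimizes over all thresholds, so it is governed by what remains after this cancellation.

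### 1.2 Context

PR curves were introduced by Sajjadi et al. (2018), and their classification form is due to Simon et al. (2019). The scalar iPR metrics come from Kynkäänniemi et al. (2019). The number of real balls covering a point also underlies the Density metric of Naeem et al. (2020). High-dimensional failures of such scalar metrics are documented by Khayatkhoei and AbdAlmageed (2023). Salvy et al. (2026) relate them to hubness (Radovanović et al., 2010).

The covering count is an in-degree in the nearest-neighbor graph. For fixed $k$, it is classical that its limit law does not depend on the density (Newman et al., 1983; Henze, 1987). Our fixed-$k$ result is essentially a consequence of that fact. For growing $k$, Kanekar (2025) obtains the leading order of its first two moments. These results stop at the term that cancels in the iPR classifier.

Our second-order term involves the weighted Laplacian that is the limit of kNN graph Laplacians (Ting et al., 2010; Calder and García Trillos, 2022). Its computation resembles the bias expansions of variable kernel estimators (Terrell and Scott, 1992). We know of no earlier limit theorem for the iPR curve.

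### 1.3 Contributions and Link to Prior Works

In Section 3 we prove a central limit theorem for the covering count, with explicit bias and variance, throughout the range $1\ll k\ll N$. It yields the limit of the iPR curve, with or without data splitting, and a necessary and sufficient condition for consistency. We then show that the error can be essentially maximal, whatever the choice of $k=o(N)$. This contrasts with the kNN family, for which Sykes et al. (2025, Section 3.1) prove consistency when $k\to\infty$ and $k/N\to0$.

Section 4 gives a consistent curve built from the same balls and the same extreme classifiers. Section 5 works out the standard toy examples. Shifted isotropic Gaussians in high dimension turn out to conceal the inconsistency, and stretching a single axis reveals it.

## 2 A Framework for Describing the iPR Curve

### 2.1 Notations

- $B(x,r)$ is the open Euclidean ball and $\omega_d$ is the volume of $B(0,1)$. We write $d\theta$ for the uniform probability on the unit sphere.
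- $P,Q$ are distributions on $\mathbb R^d$ with densities $p,q$.
- $\mathcal X,\mathcal Y$ are independent training samples of size $N$ from $P,Q$.
- $\mathcal X',\mathcal Y'$ are the test samples. They are independent copies of $\mathcal X,\mathcal Y$ *with split*, and equal to them *without split*.
- $B^{\mathcal X}_{\rm kNN}(x)$ is the closed ball centered at $x\in\mathcal X$ whose radius is the distance to the $k$-th nearest point of $\mathcal X\setminus\{x\}$.
- For curves $a=(a_\lambda)_{0<\lambda<\infty}$, we set $\|a\|_*=\sup_\lambda|a_\lambda|/(1+\lambda)$. The notation $\hat\alpha\to a$ means that $\|\hat\alpha-a\|_*\to0$ in probability.
- "W.h.p." means with probability tending to one, and $\Rightarrow$ is convergence in law. All limits in $N$ may be taken along a subsequence.

**Definition 1 (Regular density).** A density $p$ is *regular* if it is positive and $C^2$ on an open set $U_p$ with Lebesgue-null boundary, and vanishes elsewhere.

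No tail condition is imposed. For regular $p,q$, put $U=U_p\cap U_q$. The extreme Precision and Recall are then $\alpha_\infty=Q(U)$ and $\beta_0=P(U)$.

### 2.2 The True Curve and the iPR Curve

The PR curve consists of the pairs $(\alpha_\lambda,\alpha_\lambda/\lambda)$, where
$$
\alpha_\lambda(P,Q)=(\lambda P\wedge Q)(\mathbb R^d)=\min_f\big\{\lambda P(f=0)+Q(f=1)\big\}
$$
and $f$ ranges over all binary classifiers. We call $\lambda\wedge1$ the *perfect curve*. It is the true curve exactly when $P=Q$.

Define the covering count
$$
C_{\mathcal X}(z)=\#\{x\in\mathcal X: z\in B^{\mathcal X}_{\rm kNN}(x)\},
$$
and define $C_{\mathcal Y}$ likewise. The iPR family of Sykes et al. (2025, Section 4.2) consists of
$$
f_\gamma=\mathbf 1\{\gamma C_{\mathcal X}\ge C_{\mathcal Y}\},\qquad 0<\gamma<\infty, \tag{1}
$$
with strict inequality when $\gamma<1$. It also contains the extreme classifiers $f_\infty=\mathbf 1\{C_{\mathcal X}>0\}$ and $f_0=\mathbf 1\{C_{\mathcal Y}=0\}$, and the two constants. The iPR curve is the infimum over this family,
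$$
\hat\alpha^{\rm iPR}_\lambda=\inf_f\Big\{\frac\lambda N\sum_{x\in\mathcal X'}(1-f(x))+\frac1N\sum_{y\in\mathcal Y'}f(y)\Big\}. \tag{2}
$$

### 2.3 The Limiting Objects

**Definition 2 (Curve of a score).** A *score* is a real measurable function $T(z)$ of $z\in U$ and possibly of an independent auxiliary random variable. Set
$$
F_P(t)=\int_U\mathbb P(T(z)<t)\,dP(z),\qquad F_Q(t)=\int_U\mathbb P(T(z)<t)\,dQ(z).
$$
The curve of $T$ is
$$
A_\lambda[T]=\inf_{t\in\mathbb R}\{\lambda F_P(t)+\alpha_\infty-F_Q(t)\}.
$$
We write $\kappa[T]$ for the largest jump of $F_P$ or $F_Q$.

This is the curve obtained by classifying correctly outside $U$ and thresholding $T$ inside $U$. For any independent noise $\xi$,
$$
\alpha_\lambda(P,Q)\le A_\lambda[T]\le A_\lambda[T+\xi]\le\lambda\beta_0\wedge\alpha_\infty. \tag{3}
$$
The first inequality is Bayes optimality. The second holds because adding noise averages the risk over thresholds. The third follows by letting $t\to\pm\infty$.

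**Definition 3 (Curvature score).** For a regular density $p$, define on $U_p$
$$
H_p=-\frac1p\operatorname{div}\big(p^{-2/d}\nabla p\big)=-p^{-2/d}\Big(\Delta\log p+\big(1-\tfrac2d\big)\|\nabla\log p\|^2\Big). \tag{4}
$$
The *curvature score* of $(P,Q)$ is $S=H_p-H_q$.

The name comes from $d=2$, where $H_p$ is the scalar curvature of the metric $p(z)\|dz\|^2$. We also need the constants
$$
c_d=\frac1{2d\,\omega_d^{2/d}},\qquad v_d=\frac1{\omega_d}\int\big(\mathbf 1_{B(0,1)}-\phi\big)^2du,\qquad\text{where }\ \phi(u)=\int\mathbf 1_{B(\theta,1)}(u)\,d\theta .
$$
Since $\phi\le1/2$, we have $v_d\ge1/4$.

## 3 Theoretical Limits of the iPR Curve

Throughout this section, $p$ and $q$ are regular.

### 3.1 Asymptotics with a Fixed Number of Neighbors

Let $\nu_{k,d}$ be the law of the number of kNN balls of a homogeneous Poisson process that cover the origin. We view each iPR classifier as a function of the two counts.

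**Theorem 4.** *Fix $k$. Let $K,K'\sim\nu_{k,d}$, $I\sim\mathrm{Bernoulli}(\beta_0)$ and $J\sim\mathrm{Bernoulli}(\alpha_\infty)$ be independent. Set $e=0$ with split and $e=1$ without. Then*
$$
\hat\alpha^{\rm iPR}_\lambda\to\inf_f\big\{\lambda\,\mathbb P\big(f(K+e,IK')=0\big)+\mathbb P\big(f(JK,K'+e)=1\big)\big\}.
$$
*In particular, the limit depends on $(P,Q)$ only through $(\alpha_\infty,\beta_0)$. With split and $U_p=U_q$, it is the perfect curve.*

The proof is in Appendix A.

### 3.2 Asymptotics with a Growing Number of Neighbors

The following theorem is our main result.

**Theorem 5.** *Suppose that $k\to\infty$, $k/N\to0$ and*
$$
\tau_N:=\sqrt k\,(k/N)^{2/d}\to\tau\in[0,\infty].
$$
*The following hold with or without split.*

1. *If $\tau=0$, that is $k\ll N^{4/(d+4)}$, then $\hat\alpha^{\rm iPR}_\lambda\to\lambda\beta_0\wedge\alpha_\infty$.*
2. *If $0<\tau<\infty$, then $\hat\alpha^{\rm iPR}\to A\big[S+\frac{\sqrt{2v_d}}{c_d\tau}\,\xi\big]$, where $\xi\sim\mathcal N(0,1)$.*
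3. *If $\tau=\infty$, that is $k\gg N^{4/(d+4)}$, then $\|\hat\alpha^{\rm iPR}-A[S]\|_*\le\kappa[S]+o_{\mathbb P}(1)$. In particular, $\hat\alpha^{\rm iPR}\to A[S]$ if the level sets of $S$ are Lebesgue-null.*

In the first regime, the estimated PR set becomes the rectangle spanned by the two extreme values. The level-set condition in the third holds, for instance, if $U$ is connected and $S$ is analytic and nonconstant.

The proof rests on three lemmas. The first handles points outside the support and the absence of a split.

**Lemma 6 (Locality).** *Let $k=o(N)$.*

1. *If $z\notin\overline{U_p}$, then $C_{\mathcal X}(z)=0$ w.h.p.*
2. *If $z,z'\in U_p$ are distinct, then $C_{\mathcal X\cup\{z,z'\}}(z)=1+C_{\mathcal X}(z)$ w.h.p.*

The other two compare the count with its population version,
$$
\bar C_P(z)=N\,P\big\{x: P\big(B(x,\|x-z\|)\big)\le k/N\big\}.
$$

**Lemma 7 (Deviation).** *Let $k\to\infty$ and $k/N\to0$. For $z\in U_p$,*
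$$
k^{-1/2}\big(C_{\mathcal X}(z)-\bar C_P(z)\big)\Rightarrow\mathcal N(0,v_d).
$$
*At two distinct points, the convergence is joint and the limits are independent.*

**Lemma 8 (Bias).** *Let $k/N\to0$. For $z\in U_p$,*
$$
\bar C_P(z)/k=1+c_d\,(k/N)^{2/d}\big(H_p(z)+o(1)\big).
$$

Lemma 6 is proved in Appendix A, and Lemmas 7 and 8 in Appendix B.

**Proof of Theorem 5.** Set $b_N=\sqrt k$ if $\tau<\infty$, and $b_N=\sqrt k/(c_d\tau_N)$ otherwise. Let
$$
T_N=b_N\log(C_{\mathcal X}/C_{\mathcal Y}),
$$
with $T_N=0$ if a count vanishes.

*Pointwise limit.* For $z\in U$, Lemmas 7 and 8 give $C_{\mathcal X}(z)/k\to1$ in probability and
$$
\frac{C_{\mathcal X}(z)-k}{\sqrt k}=c_d\tau_N\big(H_p(z)+o(1)\big)+\sqrt{v_d}\,\xi_N,\qquad\xi_N\Rightarrow\mathcal N(0,1). \tag{5}
$$
The same holds independently for $\mathcal Y$. Linearizing the logarithm gives $T_N(z)\Rightarrow T(z)$, where
$$
T=c_d\tau S+\sqrt{2v_d}\,\xi\quad\text{if }\tau<\infty,\qquad T=S\quad\text{if }\tau=\infty.
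$$
The limits at two distinct points are independent.

These limits persist conditionally on two points of $\mathcal X'$ being located at distinct $z,z'\in U$. With split, this follows from independence. Without split, Lemma 6 shows that w.h.p. the $\mathcal X$-counts at $z$ and $z'$ exceed by one the counts of the other $N-2$ points. Neither this extra unit nor the change from $N$ to $N-2$ affects (5). The same applies to $\mathcal Y'$.

*Empirical distribution of the scores.* Let
$$
\hat F_P(t)=\tfrac1N\#\{x\in\mathcal X'\cap U:T_N(x)<t\},
$$
and define $\hat F_Q$ likewise. Let $F_P,F_Q$ be associated with $T$ as in Definition 2, and let $t$ be $+\infty$ or a continuity point of $F_P$. Conditioning on one or two test points and using dominated convergence, we get
$$
\mathbb E\hat F_P(t)\to F_P(t),\qquad\mathbb E\hat F_P(t)^2\to F_P(t)^2.
$$
Hence $\hat F_P(t)\to F_P(t)$ in probability.

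For any $\varepsilon>0$, finitely many continuity points cut the line into intervals of $F_P$-mass at most $\kappa[T]+\varepsilon$. By monotonicity,
$$
\sup_t|\hat F_P(t\pm)-F_P(t)|\le\kappa[T]+o_{\mathbb P}(1), \tag{6}
$$
and similarly for $Q$.

*Error rates.* Call a test point *typical* if it lies in $U$ and both counts are positive, or if it lies outside $U$ and only the count of its own class is positive. The boundaries of $U_p$ and $U_q$ are null. The three lemmas and dominated convergence therefore show that the proportion of atypical points is $o_{\mathbb P}(1)$.

Every $f_\gamma$ classifies typical points outside $U$ correctly. On typical points of $U$, it thresholds $T_N$ at $t=-b_N\log\gamma$, and this threshold ranges over $\mathbb R$. By (6), its error rates are within $\kappa[T]+o_{\mathbb P}(1)$ of $F_P(t)$ and $\alpha_\infty-F_Q(t)$, uniformly in $\gamma$.

The error rates of $f_\infty$ and $f_0$ tend to $(0,\alpha_\infty)$ and $(\beta_0,0)$. These correspond to $t\to-\infty$ and $t\to+\infty$, and the constant classifiers do no better. Thus
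$$
\|\hat\alpha^{\rm iPR}-A[T]\|_*\le\kappa[T]+o_{\mathbb P}(1).
$$
This is item 3 when $\tau=\infty$. If $\tau<\infty$, then $\kappa[T]=0$, and rescaling $T$ gives item 2. If $\tau=0$, then
$$
A_\lambda[T]=\inf_{0<s<1}\{\lambda\beta_0s+\alpha_\infty(1-s)\}=\lambda\beta_0\wedge\alpha_\infty .\qquad∎
$$

**Remark 9.** For the choice $k\propto\sqrt N$ of Sykes et al. (2025), we have $\tau_N\propto N^{1/4-1/d}$. The three regimes are then $d\le3$, $d=4$ and $d\ge5$.

### 3.3 Inconsistency of the iPR Method

We first identify the pairs for which the limit is correct.

**Corollary 10.** *Consider the setting of Theorem 5.*

1. *If $\tau<\infty$, then $\hat\alpha^{\rm iPR}\to\alpha(P,Q)$ if and only if $q/p$ is a.e. constant on $U$.*
2. *If $\tau=\infty$ and $\kappa[S]=0$, then $\hat\alpha^{\rm iPR}\to\alpha(P,Q)$ if and only if $q/p$ is a.e. on $U$ a nonincreasing function of $S$.*

**Proof.** Let $T$ be the limiting score above, so that $\kappa[T]=0$. If $q/p=g(T)$ with $g$ nonincreasing, then the Bayes rule $\mathbf 1\{q/p\le\lambda\}$ is a.e. a threshold rule, with threshold in $[-\infty,\infty]$. Hence $A[T]=\alpha(P,Q)$.

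Conversely, assume $A[T]=\alpha(P,Q)$. By continuity, the infimum defining $A_\lambda[T]$ is attained at some $t_\lambda\in[-\infty,\infty]$. Bayes optimality forces $q\le\lambda p$ a.e. on $\{T\ge t_\lambda\}$, and $q\ge\lambda p$ a.e. on its complement. Therefore, almost everywhere,
$$
q/p=\inf\{\lambda\in\mathbb Q_{>0}:T\ge t_\lambda\},
$$
which is a nonincreasing function $g(T)$. If $\tau<\infty$, then $T(z)$ has a positive density on $\mathbb R$ for each $z$, so $g$ must be a.e. constant. ∎

The curvature score can also order the points in the wrong direction. No choice of $k=o(N)$ helps in that case.

**Lemma 11.** *Suppose that $U_p=U_q$, that $\kappa[S]=0$, and that $P(S\ge t)\le Q(S\ge t)$ for all $t$. With split, $\hat\alpha^{\rm iPR}_\lambda\to\lambda\wedge1$ for every sequence $k=o(N)$. Without split, the same holds if also $k\to\infty$.*

**Proof.** For every $t$,
$$
\lambda P(S<t)+Q(S\ge t)\ge\lambda P(S<t)+P(S\ge t)\ge\lambda\wedge1.
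$$
By (3), all three limits in Theorem 5 equal $\lambda\wedge1$. Every subsequence has a further subsequence on which either $k$ is constant, or $k\to\infty$ and $\tau_N$ converges in $[0,\infty]$. Apply Theorem 4 or Theorem 5 along it. ∎

**Theorem 12.** *For every $d\ge1$ and $\varepsilon>0$, there are regular densities with $\|P-Q\|_{\rm TV}\ge1-\varepsilon$ whose iPR curve with split converges to the perfect curve for every sequence $k=o(N)$. The same holds without split if $k\to\infty$.*

**Proof.** For $d=1$, take two distant Gaussians in Proposition 16(1) below. For $d\ge2$, take the following densities on $(0,1)^d$:
$$
q=1,\qquad p(z)=\frac{c}{z_1+\delta},\qquad c=\frac1{\log(1+1/\delta)}.
$$
By (4),
$$
S=-(2-2/d)\,c^{-2/d}(z_1+\delta)^{2/d-2},
$$
which is strictly increasing in $z_1$. Since $p$ decreases in $z_1$, we have $P(z_1\ge s)\le Q(z_1\ge s)$ for all $s$, and Lemma 11 applies. Finally, for each $s\in(0,1)$, we have $P(z_1\le s)-Q(z_1\le s)\to1-s$ as $\delta\to0$. ∎

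By (3), the limits in Theorem 5 lie above the true curve. For pairs with a common support, in the third regime, no further relation between the two curves is stable under small changes of the model.

**Theorem 13.** *Suppose $U_p=U_q$. Let $(P',Q')$ be any pair of distributions on a Euclidean space with $\alpha_\lambda(P',Q')\ge\alpha_\lambda(P,Q)$ for all $\lambda$. For every $\varepsilon>0$, there is a regular density $\tilde q$ on $U$ with the following two properties.*

1. *Everywhere on $U$, $|\tilde q/q-1|\le\varepsilon$ and $\|\nabla\log\tilde q-\nabla\log q\|\le\varepsilon$.*
2. *Whenever $N^{4/(d+4)}\ll k\ll N$, with or without split, the iPR curve of $(P,\tilde Q)$ satisfies $\|\hat\alpha^{\rm iPR}-\alpha(P',Q')\|_*\le\varepsilon$ w.h.p.*

The proof is in Appendix C. The perturbation multiplies the true curve by a factor between $1-\varepsilon$ and $1+\varepsilon$. Taking $P'=Q'$ shows that every regular model with the correct support is arbitrarily close to one that iPR rates as almost perfect.

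## 4 A Consistent Extension of the Same Metrics

The scalar iPR metrics use only the classifiers $f_0$ and $f_\infty$. These are unchanged if the balls receive arbitrary positive weights. We weight each ball by the inverse of the number of other points, from either sample, that it contains:
$$
W_{\mathcal X}(z)=\sum_{x\in\mathcal X}\frac{\mathbf 1\{z\in B^{\mathcal X}_{\rm kNN}(x)\}}{k+\#\big(\mathcal Y\cap B^{\mathcal X}_{\rm kNN}(x)\big)}.
$$
Define $W_{\mathcal Y}$ symmetrically. Let $\hat\alpha^{\rm w}$ be given by (1) and (2), with $W$ in place of $C$.

**Theorem 14.** *Let $P,Q$ have arbitrary densities on $\mathbb R^d$. With split, if $k\to\infty$ and $k/N\to0$, then $\hat\alpha^{\rm w}\to\alpha(P,Q)$.*

The proof is in Appendix D.

**Remark 15.** Weighting by inverse volume would give the variable kernel estimator of Breiman et al. (1977), whose $L^1$ consistency is studied by Devroye (1985). The weights above use only comparisons of distances, so no radius is raised to the power $d$. Cross-sample neighbor counts are also used to estimate density ratios by Lin et al. (2023).

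## 5 Toy Examples

We evaluate the limits analytically in the two settings commonly used to test PR estimators.

### 5.1 Shifted Gaussians

**Proposition 16.**

1. *For $d\in\{1,2\}$, any two distinct nondegenerate Gaussians with the same covariance satisfy the assumptions of Lemma 11. Their limiting iPR curve is therefore perfect, however far apart they are.*
2. *Fix $m>0$. For $d\ge3$, let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(m\sigma e_1,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$ and $\sigma=\sigma_d$. The true curve $\alpha$ depends only on $m$, and $\kappa[S]=0$. As $d\to\infty$,*
$$
A[S]\to\alpha\quad\text{if }\sigma^2\ll\sqrt d,\qquad\qquad A_\lambda[S]\to\lambda\wedge1\quad\text{if }\sigma^2\gg\sqrt d.
$$

The proof is in Appendix E. For isotropic Gaussians in high dimension, the curvature score is almost proportional to the log-likelihood ratio, so iPR appears to work. Stretching the shift axis leaves the true curve unchanged and destroys this agreement.

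### 5.2 Mixture Models

Let $r_1,\dots,r_n$ be regular densities with disjoint supports, and let $p=\sum p_\ell r_\ell$ and $q=\sum q_\ell r_\ell$. The true curve is $\sum_\ell\lambda p_\ell\wedge q_\ell$. Below the transition, the iPR curve detects dropped and invented modes but no re-weighting.

Above the transition, on a shared mode,
$$
S=\big(p_\ell^{-2/d}-q_\ell^{-2/d}\big)H_{r_\ell}.
$$
At a nondegenerate local maximum of $r_\ell$, we have $H_{r_\ell}>0$. Near such a point, the sign of $S$ favors the distribution that gives the mode the *smaller* weight.

These facts agree qualitatively with the missed re-weighting transitions reported by Sykes et al. (2025, Section 5.1.2). Our limits take $N\to\infty$ first, so they are not quantitative predictions for those experiments in dimension 64.

## 6 Conclusion

The density ratio cancels out of the iPR classifier. What remains is a curvature term of order $(k/N)^{2/d}$ and a noise term of order $k^{-1/2}$, and their balance determines the limiting curve. That curve can be perfect for almost mutually singular distributions. Reweighting the balls restores consistency without changing the scalar metrics.

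We have not treated $k$ proportional to $N$, or a dimension that grows with $N$. When $S$ is constant on a set of positive mass, Theorem 5(3) locates the curve only up to $\kappa[S]$, and a finer expansion would be needed.

## Appendix A. Proofs of Lemma 6 and Theorem 4

For $x\in\mathcal X$ with $x\ne z$,
$$
z\in B^{\mathcal X}_{\rm kNN}(x)\iff\#\big(\mathcal X\cap B(x,\|x-z\|)\big)\le k, \tag{7}
$$
where the count includes $x$ itself.

We use the cone argument of Stone (1977). Cover $\mathbb R^d\setminus\{0\}$ by finitely many open cones $\Gamma_j$, in each of which any two vectors make an angle less than $\pi/3$. If $u,v\in\Gamma_j$ and $\|v\|\le\|u\|$, then $\|u-v\|<\|u\|$. Together with (7), this gives the following fact.

**(L)** If $(z+\Gamma_j)\cap B(z,R)$ contains at least $k$ sample points, then no sample point of $(z+\Gamma_j)\setminus B(z,R)$ has a ball covering $z$. If this holds for every $j$, then $C_{\mathcal X}(z)$ is determined by $\mathcal X\cap B(z,2R)$.

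**Proof of Lemma 6.** Since $k=o(N)$, any fixed set of positive $P$-mass contains more than $k$ sample points w.h.p.

For item 1, choose $R$ so that each cone $z+\Gamma_j$ of positive mass already has positive mass within $B(z,R)$. By (L), w.h.p. no ball centered outside $B(z,R)$ covers $z$.

Let $\delta=\operatorname{dist}(z,\overline{U_p})>0$. Cover the compact set $\overline{U_p}\cap\overline{B(z,R)}$ by finitely many balls of radius $\delta/2$ centered in it. Each has positive mass. Hence, w.h.p., every sample point $x\in B(z,R)$ has more than $k$ sample points in $B(x,\delta)$. By (7), its ball does not cover $z$.

For item 2, inserting $z$ changes none of the counts in (7), and $z$ lies in its own ball. Thus
$$
C_{\mathcal X\cup\{z,z'\}}(z)=1+C_{\mathcal X\cup\{z'\}}(z).
$$
Now apply (L) with $R=\|z-z'\|/3$. Its hypothesis holds w.h.p. for every cone, since $z\in U_p$. ∎

**Proof of Theorem 4.** Fix $z\in U_p$. Center the sample at $z$ and dilate it by $(Np(z))^{1/d}$. Its restriction to any fixed ball $B(0,2R)$ converges in total variation to a unit Poisson process. Indeed, the number of points has a Poisson limit, and their common conditional density tends uniformly to a constant. Around two distinct points, the limiting processes are independent.

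For the Poisson process, the hypothesis of (L) holds for every cone with probability tending to one as $R\to\infty$. Hence $C_{\mathcal X}(z)\Rightarrow\nu_{k,d}$, with independent limits at distinct points.

Combine this with Lemma 6. Given that a point of $\mathcal X'$ is at $z$, its pair of counts converges in law to $(K+e,K')$ if $z\in U$, and to $(K+e,0)$ if $z\in U_p\setminus\overline{U_q}$. The limits at two test points are independent.

As in the proof of Theorem 5, the first two moments show that the empirical frequency of each pair of counts on $\mathcal X'$ converges in probability to its probability under the law of $(K+e,IK')$. The state space is countable, so the empirical law converges in total variation. Likewise, the empirical law on $\mathcal Y'$ converges to that of $(JK,K'+e)$. Error rates therefore converge uniformly over all functions of the counts, which gives the formula.

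If $e=0$ and $\alpha_\infty=\beta_0=1$, the two limiting laws coincide. The two error rates of any classifier then sum to one, and the constants attain $\lambda\wedge1$. ∎

## Appendix B. Proofs of the Deviation and Bias Lemmas

### B.1 Rescaling

Fix $z\in U_p$ and define $h\to0$ by $Np(z)\omega_dh^d=k$. Let $\mu=du/\omega_d$, which in polar coordinates $u=s\theta$ is $d(s^d)\,d\theta$. Set
$$
\rho_N(u)=\frac{p(z+hu)}{p(z)},\qquad\mu_N=\rho_N\mu,\qquad\hat\mu_N=\frac1k\sum_{x\in\mathcal X}\delta_{(x-z)/h},\qquad G_N=\sqrt k\,(\hat\mu_N-\mu_N).
$$
For bounded $\psi$, the variable $G_N(\psi)$ is centered and
$$
\operatorname{Var}G_N(\psi)=\mu_N(\psi^2)-\tfrac kN\,\mu_N(\psi)^2. \tag{8}
$$

Let $D_u=B(u,\|u\|)=\{v:\|v\|^2<2\langle u,v\rangle\}$. The ball $D_{s\theta}$ increases with $s$ and has $\mu$-mass $s^d$. By (7), almost surely,
$$
C_{\mathcal X}(z)/k=\hat\mu_N(\hat R),\qquad\hat R=\{u\ne0:\hat\mu_N(D_u)\le1\}. \tag{9}
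$$
The set $\hat R$ meets each ray from the origin in an initial segment.

Since $\rho_N\to1$ uniformly on $B(0,4)$ and the balls are nested,
$$
\mu_N(D_{s'\theta})-\mu_N(D_{s\theta})=(1+o(1))(s'^d-s^d), \tag{10}
$$
uniformly in $\theta$ and $0\le s<s'\le2$. For a continuous function $g$ on the sphere and $N$ large, there is thus a unique $s_g(\theta)\in(0,2)$ with
$$
\mu_N(D_{s_g(\theta)\theta})=1-g(\theta)/\sqrt k.
$$
Here $g=0$ is always allowed, and general $g$ is used only when $k\to\infty$. Put $R(g)=\{s\theta:0<s\le s_g(\theta)\}$. Then $\bar C_P(z)/k=\mu_N(R(0))$.

### B.2 Proof of Lemma 7

In (9), the same points determine the set and are counted in it. We handle this by enclosing $\hat R$ between sets from a finite deterministic family.

*Step 1: deterministic sets.* Fix $g$. By (10), $s_g^d-s_0^d=-(1+o(1))g/\sqrt k$ uniformly. Integration in polar coordinates gives
$$
\sqrt k\,\big(\mu_N(R(g))-\mu_N(R(0))\big)\to-\int g\,d\theta.
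$$
Also $\mu_N(R(g)\triangle B(0,1))\to0$, so (8) gives $G_N(R(g))=G_N(B(0,1))+o_{\mathbb P}(1)$. Hence
$$
\sqrt k\,\big(\hat\mu_N(R(g))-\mu_N(R(0))\big)=G_N(B(0,1))-\int g\,d\theta+o_{\mathbb P}(1). \tag{11}
$$

*Step 2: tightness.* We use the following case of van der Vaart and Wellner (1996, Theorem 2.11.22). Let $\{f_{N,u}\}_u$ be pointwise measurable classes of uniformly bounded VC index, indexed by a compact subset of $\mathbb R^d$, with envelopes $E_N$. Assume that

- $PE_N^2=O(1)$, and $PE_N^2\mathbf 1\{E_N>\varepsilon\sqrt N\}\to0$ for all $\varepsilon>0$;
- $\sup_{\|u-v\|\le\delta_N}P(f_{N,u}-f_{N,v})^2\to0$ whenever $\delta_N\to0$;
- the covariances converge.

Then the associated empirical processes converge weakly, in the supremum norm, to a tight Gaussian process.

Take $f_{N,u}=\sqrt{N/k}\,\mathbf 1_{z+hD_u}$ for $\|u\|\le2$, and $E_N=\sqrt{N/k}\,\mathbf 1_{B(z,4h)}$. Balls form a VC class. For pointwise measurability, approximate $u$ by rational points $(1-1/n)u+O(n^{-2})$. The first condition holds because $PE_N^2=\mu_N(B(0,4))$ and $k\to\infty$. The second holds because $\mu_N(D_u\triangle D_v)=O(\|u-v\|)$. The covariances tend to $\mu(D_u\cap D_v)$.

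Thus $u\mapsto G_N(D_u)$ has a tight Gaussian limit. Its paths are continuous for its intrinsic semimetric $\mu(D_u\triangle D_v)^{1/2}$, and hence for the Euclidean one.

*Step 3: enclosing the random set.* Fix $\varepsilon>0$. By Step 2, there are $\delta\in(0,1)$ and continuous functions $g_1,\dots,g_n$ on the sphere with the following property. For $N$ large, with probability at least $1-\varepsilon$, some $j$ satisfies
$$
|G_N(D_{s\theta})-g_j(\theta)|\le\varepsilon\qquad\text{for all }\theta\text{ and all }|s-1|\le\delta.
$$
On this event, for $N$ large,
$$
R(g_j+\varepsilon)\subset\hat R\subset R(g_j-\varepsilon).
$$
Within the shell $|s-1|\le\delta$, these inclusions follow from $\hat\mu_N=\mu_N+G_N/\sqrt k$. By (10), all three sets contain the inner sphere of the shell and miss the outer one. Each meets every ray in an initial segment, so the inclusions hold everywhere.

Apply (11) to the $2n$ functions $g_j\pm\varepsilon$, and note that $\int G_N(D_\theta)\,d\theta=G_N(\phi)$. On the same event,
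$$
\Big|\frac{C_{\mathcal X}(z)-\bar C_P(z)}{\sqrt k}-G_N\big(\mathbf 1_{B(0,1)}-\phi\big)\Big|\le2\varepsilon+o_{\mathbb P}(1).
$$
Since $\varepsilon$ is arbitrary, the left side is $o_{\mathbb P}(1)$.

*Step 4: normal limit.* The variable $G_N(\mathbf 1_{B(0,1)}-\phi)$ is a sum of independent centered terms bounded by $2/\sqrt k$. Its variance tends to $v_d$ by (8), so Lindeberg's theorem applies. For two distinct points, the corresponding functions of the sample eventually have disjoint supports. The covariance of the two sums is then $O(k/N)$, which gives the joint statement. ∎

### B.3 Proof of Lemma 8

Let $a=\nabla p(z)/p(z)$ and $M=\nabla^2p(z)/p(z)$. Write $a_\theta=\langle a,\theta\rangle$ and $M_\theta=\langle\theta,M\theta\rangle$. Uniformly on $B(0,4)$,
$$
\rho_N(u)=1+h\langle a,u\rangle+\tfrac{h^2}2\langle u,Mu\rangle+o(h^2).
$$
The uniform law on $D_{s\theta}$ has mean $s\theta$ and covariance $s^2\mathrm{Id}/(d+2)$. For $s=s_0(\theta)$, we obtain, uniformly in $\theta$,
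$$
1=s^d\Big[1+hsa_\theta+\frac{h^2s^2}2\Big(M_\theta+\frac{\operatorname{tr}M}{d+2}\Big)+o(h^2)\Big]. \tag{12}
$$
In particular, $s=1-ha_\theta/d+O(h^2)$.

The mass of $R(0)$ in direction $\theta$ is
$$
m(\theta)=\int_0^s\rho_N(t\theta)\,d(t^d)=s^d\Big[1+\frac d{d+1}hsa_\theta+\frac d{d+2}\frac{h^2s^2}2M_\theta+o(h^2)\Big].
$$
Divide by (12), then insert the expansion of $s$:
$$
\begin{aligned}
m(\theta)&=1-\frac{hsa_\theta}{d+1}+h^2\Big[\frac{a_\theta^2}{d+1}-\frac{M_\theta}{d+2}-\frac{\operatorname{tr}M}{2(d+2)}\Big]+o(h^2)\\
&=1-\frac{ha_\theta}{d+1}+h^2\Big[\frac{a_\theta^2}{d}-\frac{M_\theta}{d+2}-\frac{\operatorname{tr}M}{2(d+2)}\Big]+o(h^2).
\end{aligned}
$$
The spherical averages of $a_\theta$, $a_\theta^2$ and $M_\theta$ are $0$, $\|a\|^2/d$ and $\operatorname{tr}M/d$. Therefore
$$
\frac{\bar C_P(z)}k=\int m(\theta)\,d\theta=1+\frac{h^2}{2d}\Big(\frac2d\|a\|^2-\operatorname{tr}M\Big)+o(h^2).
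$$
The term in parentheses equals $p(z)^{2/d}H_p(z)$, and $h^2=(k/(N\omega_dp(z)))^{2/d}$. ∎

## Appendix C. Proof of Theorem 13

We first realize the desired curve by a randomized score. We then imitate this score with fast oscillations of the density, in the spirit of Lusin-type theorems for derivatives (Alberti, 1991).

*Step 1: a randomized score.* Blackwell's theorem for dichotomies (Blackwell, 1953) states that if $\alpha_\lambda(P,Q)\le\alpha_\lambda(P',Q')$ for all $\lambda>0$, then a single Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$.

Let $\eta'=dP'/d(P'+Q')$, and let $F$ be its right-continuous distribution function under $(P'+Q')/2$. With $\zeta$ an independent uniform variable on $[0,1]$, put
$$
V=(1-\zeta)F(\eta'-)+\zeta F(\eta').
$$
Under $(P'+Q')/2$, the variable $V$ is uniform and $\eta'=F^{-1}(V)$ almost surely. Thus $V$ has no atoms under $P'$ or $Q'$, and its threshold rules include a Bayes rule for every $\lambda$.

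Compose with Blackwell's kernel, and represent all the randomness by a uniform variable on $\mathbb T=\mathbb R/\mathbb Z$. This gives a measurable score $T:U\times\mathbb T\to[0,1]$ with
$$
A[T]=\alpha(P',Q'),\qquad\kappa[T]=0.
$$

*Step 2: smooth approximation.* Let $\mathcal W$ be the set of $w\in C_c^\infty(U\times\mathbb T)$ with $\int w(z,u)\,du=0$ for every $z$. This set is dense among measurable functions for convergence in $(P+Q)\otimes du$-measure. Indeed, $C_c^\infty$ is dense. The mean can then be removed by subtracting $b(u)\int w(z,u')\,du'$, where $b$ is smooth with integral one and arbitrarily small support.

We can therefore choose $w\in\mathcal W$ so that the continuous score
$$
T_w(z,u)=S(z)+q(z)^{-2/d}w(z,u)
$$
is arbitrarily close to $T$ in measure.

*Step 3: oscillations.* Since $w$ has mean zero in $u$, there is $\Phi\in C_c^\infty(U\times\mathbb T)$ with $\partial_u^2\Phi=w$. Put
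$$
\varphi_n(z)=n^{-2}\Phi(z,nz_1),\qquad q_n=q\,e^{\varphi_n}\Big/\int q\,e^{\varphi_n}.
$$
Uniformly in $z$, we have $\varphi_n\to0$, $\nabla\varphi_n\to0$ and $\Delta\varphi_n(z)-w(z,nz_1)\to0$. Hence $q_n$ is regular and satisfies property 1 for large $n$. By (4), at each $z\in U$,
$$
H_p(z)-H_{q_n}(z)=T_w(z,nz_1)+o(1).
$$

If $Z$ has a density, the Riemann–Lebesgue lemma shows that $(Z,nZ_1\bmod1)$ converges in law to $Z$ paired with an independent uniform variable. Also $\|Q_n-Q\|_{\rm TV}\to0$. The laws of $H_p-H_{q_n}$ under $P$ and $Q_n$ thus converge weakly to those of $T_w$ under $P$ and $Q$.

*Step 4: conclusion.* A diagonal choice of $w$ and $n$ gives a sequence of densities $\tilde q$ satisfying property 1, for which both laws of $\tilde S=H_p-H_{\tilde q}$ converge weakly to those of $T$. The limits have no atoms, so the distribution functions converge uniformly. For the pairs $(P,\tilde Q)$, it follows that
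$$
\kappa[\tilde S]\to0,\qquad\|A[\tilde S]-\alpha(P',Q')\|_*\to0.
$$
Choose $\tilde q$ for which both quantities are below $\varepsilon/3$, and apply Theorem 5(3). ∎

## Appendix D. Proof of Theorem 14

Let $\eta=p/(p+q)$. We show that $W_{\mathcal X}$ estimates $\eta$ in $L^1(P+Q)$.

*Step 1: pointwise limit.* Let $z$ be a Lebesgue point of $p$ and $q$ with $p(z)>0$, and put $r=q(z)/p(z)$. Define $h$, $\mu$ and $\hat\mu_N$ as in Appendix B.1, and let $\hat\nu_N=k^{-1}\sum_{y\in\mathcal Y}\delta_{(y-z)/h}$. For every bounded Borel set $E$, in probability,
$$
\hat\mu_N(E)\to\mu(E),\qquad\hat\nu_N(E)\to r\mu(E).
$$
Indeed, the means converge by the Lebesgue point property, and the variances are $O(1/k)$. The convergence is uniform over balls contained in $B(0,5)$, because this class admits finite bracketings of arbitrarily small $\mu$-width.

Fix $\varepsilon\in(0,1)$. W.h.p., the set $\hat R$ in (9) contains $B(0,1-\varepsilon)\setminus\{0\}$ and is contained in $B(0,1+\varepsilon)$. Hence $C_{\mathcal X}(z)/k\to1$ in probability.

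By the same uniformity, the rescaled kNN radii of all sample points in $B(0,2)$ tend uniformly to one. Each ball covering $z$ thus contains $k(r+o_{\mathbb P}(1))$ points of $\mathcal Y$, uniformly over these balls. Consequently $W_{\mathcal X}(z)\to1/(1+r)=\eta(z)$ in probability.

Where $p=0$, we have $(\eta-W_{\mathcal X})_+=0$. Dominated convergence now gives
$$
\mathbb E\int(\eta-W_{\mathcal X})_+\,d(P+Q)\to0. \tag{13}
$$

*Step 2: total mass.* Let $B$ be the kNN ball of the first point of $\mathcal X$. Given $\mathcal X$, the count $n_B=\#(\mathcal Y\cap B)$ is binomial with parameters $N$ and $Q(B)$. For $k\ge2$,
$$
\mathbb E\Big[\frac1{k+n_B}\Bigm|\mathcal X\Big]=\int_0^1t^{k-1}\big(1-Q(B)(1-t)\big)^Ndt\le\frac1{k-1+NQ(B)},
$$
where we used $1-x\le e^{-x}$ in both factors. Therefore
$$
\mathbb E\int W_{\mathcal X}\,d(P+Q)\le\mathbb E\,\frac{NP(B)+NQ(B)}{k-1+NQ(B)}\le\mathbb E\max\Big(1,\frac{NP(B)}{k-1}\Big).
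$$
The variable $P(B)$ is distributed as the $k$-th order statistic of $N-1$ uniform variables. It has mean $k/N$ and variance at most $k/N^2$, so the right side tends to one.

We have $\int\eta\,d(P+Q)=1$ and $|W_{\mathcal X}-\eta|=W_{\mathcal X}-\eta+2(\eta-W_{\mathcal X})_+$. Together with (13), this yields
$$
\mathbb E\int|W_{\mathcal X}-\eta|\,d(P+Q)\to0.
$$
By symmetry, the same holds for $W_{\mathcal Y}$ and $1-\eta$.

*Step 3: the curve.* Consider the weighted classifier with $\gamma=\lambda$. Its excess risk is the $(P+Q)$-integral of $|\lambda\eta-(1-\eta)|$ over the set where it disagrees with the Bayes rule. On that set, $\lambda W_{\mathcal X}-W_{\mathcal Y}$ and $\lambda\eta-(1-\eta)$ have weakly opposite signs. The excess risk is thus at most
$$
\int\big(\lambda|W_{\mathcal X}-\eta|+|W_{\mathcal Y}-(1-\eta)|\big)\,d(P+Q)=(1+\lambda)\,o_{\mathbb P}(1),
$$
uniformly in $\lambda$. No classifier has risk below $\alpha_\lambda$.

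Finally, given the training samples, the sets $\{f_\gamma=1\}$ for $0<\gamma<\infty$ are nested. With the four additional classifiers, they form a class of bounded VC dimension. The test samples are independent of the training samples, so empirical and true error rates differ uniformly by $o_{\mathbb P}(1)$. ∎

## Appendix E. Proof of Proposition 16

*Item 1.* For $d=2$, formula (4) gives $H_p=\operatorname{tr}(\Sigma^{-1})/p$, where $\Sigma$ is the common covariance. For $d=1$, it gives $H_p=2\pi e^{y^2}(1+y^2)$, where $y$ is the standardized coordinate. In both cases $H_p$ is a strictly decreasing function of the value of $p$, and $H_q$ is the same function of $q$. Hence $S$ has the sign of $q-p$.

For $t>0$, the set $\{S\ge t\}$ lies in $\{p<q\}$. For $t\le0$, its complement lies in $\{p>q\}$. Either way, $P(S\ge t)\le Q(S\ge t)$. Since $S$ is analytic and nonconstant, $\kappa[S]=0$.

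*Item 2.* Write $y=z_1/\sigma$, $z'=(z_2,\dots,z_d)$, $c=1-2/d$ and $V=d-1-c\|z'\|^2$. Formula (4) gives
$$
S=2\pi\sigma^{2/d}e^{\|z'\|^2/d}\big[g(y^2)-g((y-m)^2)\big],\qquad g(t)=e^{t/d}\big(V+\sigma^{-2}(1-ct)\big).
$$
The function $S$ is analytic and changes sign under $y\mapsto m-y$. It is not identically zero, since $y\mapsto g(y^2)$ is unbounded and so not periodic. Thus $\kappa[S]=0$.

The log-likelihood ratio is $L=\log(p/q)=((y-m)^2-y^2)/2$. Its law is $\mathcal N(m^2/2,m^2)$ under $P$ and $\mathcal N(-m^2/2,m^2)$ under $Q$, so the true curve $\alpha=A[L]$ depends only on $m$. By the mean value theorem, for some $\bar t$ between $y^2$ and $(y-m)^2$,
$$
\frac{\sqrt d}{4\pi\sigma^{2/d}}\,S=e^{(\|z'\|^2+\bar t)/d}\,L\,\Big[-\frac V{\sqrt d}+\frac{\sqrt d}{\sigma^2}\Big(c-\frac{1-c\bar t}d\Big)\Big].
$$

Under either distribution, as $d\to\infty$, we have $\bar t=O_{\mathbb P}(1)$ and $\|z'\|^2/d\to1$ in probability. Also $-V/\sqrt d\Rightarrow\sqrt2\,\xi$, where $\xi$ is standard normal and independent of $L$. A positive deterministic multiple of $S$ therefore converges in law to $L$ if $\sigma^2\ll\sqrt d$, and to $L\xi$ if $\sigma^2\gg\sqrt d$.

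These limits have no atoms, so the distribution functions converge uniformly, and the curves converge in $\|\cdot\|_*$. The first limit has curve $\alpha$. The second has the same law under $P$ and $Q$, because $|L|$ does and $\xi$ is symmetric. Its curve is therefore $\lambda\wedge1$. ∎
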